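# The Higher Order Spline Highly Adaptive Lasso at a Given Point: Dimension-Free Rates, Exact Confidence Intervals, and Failure of the Uniform Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function of $d$ covariates is to be estimated from $n$ i.i.d. observations by the $k$-th order spline highly adaptive lasso (HAL), $k\ge1$. Its integrated error is known to be of order $r_n=n^{-(k+1)/(2k+3)}$, up to logarithmic factors. Existing statements about its error at a given point rest on conditions on the knot-points that the lasso selects. We prove three results whose only assumptions concern the data distribution and the size of the penalty.

First, the rate $r_n$ survives when any two covariates are fixed at arbitrary interior values. Hence HAL with pairwise interactions attains it at every interior point, in every dimension. Second, for interactions of any order, a wild bootstrap of the undersmoothed HAL gives asymptotically exact confidence intervals for the dose-response curve at every interior dose. Their length is $r_n$ up to logarithmic factors. Third, the rate $r_n$ fails in supremum norm, even for polynomial regression functions.

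The main tool is a deformation argument of Mermin–Wagner type, which converts an integrated risk bound into a pointwise one.

## 1 Introduction

The problem studied here is inference for the value of a multivariate regression function, or of one of its partial averages, at a point chosen in advance. Such values are not pathwise differentiable. An integrated risk bound does not control them, since it allows a small exceptional set that may contain the point of interest.

HAL minimizes an empirical risk over tensor products of splines, with an $L_1$-penalty on the coefficients (Benkeser and van der Laan, 2016; van der Laan, 2017). Its integrated rate depends on the dimension only through logarithms (Bibaut and van der Laan, 2019; Fang et al., 2021; Ki et al., 2024). Van der Laan (2023) defined it for every spline order $k$ and derived pointwise normality and uniform convergence at the rate
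$$r_n=n^{-(k+1)/(2k+3)},$$
up to logarithms. Those theorems assume that the selected working model approximates the target uniformly, and that the fit nearly solves the score equations of an independently selected model.

The dose-response intervals of Shi et al. (2024) rely on that theory, and Hou et al. (2026) and Rodriguez et al. (2026) build on the same approach. Pointwise theory without such conditions exists for univariate total variation penalties (Mammen and van de Geer, 1997; arXiv:2612.47023) and for two-dimensional total variation denoising (Zhang, 2026), which uses a different penalty. To our knowledge there is none for HAL with interactions.

So it is natural to ask whether the lasso fit itself attains $r_n$ at a given point, whether it supports valid confidence intervals there, and whether it attains $r_n$ uniformly.

We approach these questions without identifying the selected knot-points. Moving all knot-points along a smooth flow preserves the penalty, and moving white noise along the same flow preserves its law. Convexity and sparsity then force the pointwise root mean squared error, as a function of the point, to have Dirichlet energy of order $r_n^2$. In two variables this controls the supremum up to a logarithm. The cancellation between two opposite deformations comes from statistical mechanics (Mermin and Wagner, 1966; Pfister, 1981). Dembin et al. (2024) use related shifts for minimizers in a random environment.

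### 1.1 Organization of article

Section 2 defines the estimator and states the assumptions. Section 3 replaces the sample by Gaussian noise, and Section 4 proves the deformation inequality. Section 5 derives the rate at given points (Theorem 1). Section 6 constructs exact confidence intervals for the dose-response curve (Theorem 2). Section 7 shows that the uniform rate is no better than $n^{-k/(2k+1)}$ (Theorem 3). Section 8 states what remains open. The Appendix justifies the Gaussian approximation.

## 2 The $k$-th order spline HAL-MLE, assumptions, and a bound on the noise

### 2.1 Defining the estimator

We observe $n$ copies of $(X,Y)\sim P_0$, with empirical measure $P_n$. Here $X\in[0,1]^d$ has density $p_0$, and $\sigma_0^2(x)=\operatorname{Var}(Y\mid X=x)$. The loss is $L(Q)=\Lambda(Q(X))-YQ(X)$, in one of two cases:

- least squares, with $Y\in[0,1]$ and $\Lambda(q)=q^2/2$;
- logistic regression, with $Y\in\{0,1\}$ and $\Lambda(q)=\log(1+e^q)$.

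The target $Q_0$ is defined by $\Lambda'(Q_0(X))=E(Y\mid X)$.

Fix $k\ge1$. A *basis function* is a product of $d$ univariate factors. Each factor is a monomial $t^j/j!$ with $0\le j<k$, or a spline $\phi_u(t)=(t-u)_+^k/k!$ with knot-point $u\in[0,1)$. Let $D^{(k)}$ consist of the integrals $f$ of basis functions against finite signed measures. The measure is determined by $f$. Its total variation $V(f)$ is the $k$-th order sectional variation norm of van der Laan (2023). Each $f$ is bounded and Lipschitz with constant $CV(f)$, and basis functions are Lipschitz in their knot-points.

Fix an interaction order $1\le m\le d$. Let $\Phi$ be the set of basis functions with at most $m$ nonconstant factors, and let $\mathcal D\subset D^{(k)}$ be the corresponding subspace.

**Definition.** The HAL-MLE $Q_n$ is any measurable minimizer of $P_nL(Q)+\lambda V(Q)$ over $\mathcal D$. If $m\le2$, we also allow the usual version with knot-points at the observations. In that version the nonzero knot-points of each basis function are coordinates of a single $X_l$.

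### 2.2 Assumptions

**Assumption A1.** $Q_0\in\mathcal D$. The functions $p_0$ and $\sigma_0^2$ are bounded away from zero and infinity. The penalty is deterministic, and $\lambda=r_n^2(\log n)^{-c}$ with $c$ in a fixed bounded set.

**Assumption A2($i$).** The derivatives $\partial_iQ_0$ and $\partial_i^2Q_0$ belong to $D^{(k)}$. The functions $p_0$ and $\sigma_0^2$ have two bounded derivatives in $x_i$.

A1 is assumed throughout. A2($i$) is needed only for coordinates that are held fixed.

**Discussion of A2.** Some such condition is necessary. A univariate bump of width $h$ and height $h^k$ has bounded norm $V$, and it cannot be reliably detected when $h=n^{-1/(2k+1)}$. So under A1 alone, no estimator has a worst-case pointwise rate better than $n^{-k/(2k+1)}$.

### 2.3 Conventions

Write $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L^2(dx)$ and $L^2(P_n)$. Define $N,\epsilon,M$ by
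$$\lambda=n^{-1/2}N^{-k-1/2},\qquad \epsilon^2=N/n,\qquad M=\epsilon^2/\lambda .$$
Then $\epsilon=r_n(\log n)^{c/(2k+1)}$ and $M=(\log n)^{c(2k+3)/(2k+1)}$.

An event holds *with high probability* if, for each prescribed $D$, its probability is at least $1-n^{-D}$ for large $n$. We write $\xi\preceq b$ if $\xi\le b\log^Cn$ with high probability, where $C$ may depend on $D$. A bound stated for all $f$ holds on a single event. The random variables that we integrate have moments bounded by powers of $n$, so such bounds pass to expectations.

For $c\ge0$ the hidden powers of $\log n$ do not depend on $c$. The exceptions are Proposition 1, Section 7 and Appendix B, where there is a power of $n$ to spare.

### 2.4 Approximation and a bound on the noise

Let $\mathbb W$ be white noise on $L^2([0,1]^d)$. For a deterministic bounded operator $B$, take the version of $\phi\mapsto\mathbb W(B\phi)$ that is continuous in the knot-points, and extend it to $\mathcal D$ by integration. The next lemma is a standard hyperbolic cross estimate (see Dũng et al., 2018).

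**Lemma 1.** *For $1\le J\le n$ there are nested orthogonal projections $\Pi_J$, of rank $\preceq J$, with the following properties.*

*(a) $\|\Pi_Jf\|_\infty\preceq J^{1/2}\|f\|$ for all $f\in L^2$.*

*(b) For all $f\in\mathcal D$ and $q=1,2,\infty$, the norm of $f-\Pi_Jf$ in $L^q(dx)$ and in $L^q(P_n)$ is $\preceq J^{-k-1/q}V(f)$.*

*(c) If $\|B\|\le C$, then for all $f\in\mathcal D$,*
$$|\mathbb W(B(f-\Pi_Jf))|\preceq J^{-k-1/2}V(f),\qquad |\mathbb W(Bf)|\preceq J^{1/2}\|f\|+J^{-k-1/2}V(f).$$

**Proof.** Let $\pi_j$ project onto piecewise polynomials of degree $k$ on the dyadic intervals of length $2^{-j}$, with $\pi_{-1}=0$. For a multi-index $j$ with sum $|j|$, put
$$\Delta_j=\bigotimes_i(\pi_{j_i}-\pi_{j_i-1}),\qquad \Pi_J=\sum_{2^{|j|}\le J}\Delta_j.$$
Each $\Delta_j$ has rank at most $C2^{|j|}$ and satisfies $\|\Delta_jf\|_\infty\le C2^{|j|/2}\|f\|$. This gives the rank bound and (a).

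For a basis function $\phi$, the function $\Delta_j\phi$ is bounded by $C2^{-k|j|}$ and supported on one dyadic box of volume at most $2^{d-|j|}$. By Chernoff's inequality, all dyadic boxes of volume at most $2^d/J$ have $P_n$-mass $\preceq1/J$. Summing over $2^{|j|}>J$ proves (b) for $\phi$, and hence for $f$.

The Gaussian process $\phi\mapsto\mathbb W(B(\phi-\Pi_J\phi))$ has standard deviation $\preceq J^{-k-1/2}$ and polynomial covering numbers. Dudley's bound and Gaussian concentration give the first part of (c). The second follows by expanding $\Pi_Jf$ in an orthonormal basis. ∎

For $1/n\le\eta\le1$, parts (a) and (b) with $J=\eta^{-2/(2k+1)}$ give
$$V(f)\preceq1,\quad \|f\|\preceq\eta\quad\Longrightarrow\quad\|f\|_\infty\preceq\eta^{2k/(2k+1)}.\tag{1}$$

## 3 The HAL-MLE in a Gaussian version of the estimation problem

Put $h_1=(p_0\Lambda''(Q_0))^{1/2}$, $h_2=(p_0\sigma_0^2)^{1/2}$ and $Z(f)=n^{-1/2}\mathbb W(h_2f)$. For a *signal* $Q\in\mathcal D$ with $V(Q)\le C$, define
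$$\mathcal M^Q(f)=\tfrac12\|h_1f\|^2-Z(f)+\lambda V(Q+f).$$
The weights $h_1,h_2$ do not change with $Q$.

Let $\Phi_n\subset\Phi$ consist of the basis functions with knot-points in $n^{-2}\mathbb Z$. They are linearly independent, and there are polynomially many. Let $e^Q=e^Q(\mathbb W)$ be the unique minimizer of $\mathcal M^Q(f)$ subject to $Q+f\in\operatorname{span}\Phi_n$. Thus $e^Q$ is the error of a Gaussian lasso. We drop the superscript when the signal is clear.

Lemma 1(c), with $J$ equal to $N$ times a large power of $\log n$, gives with high probability
$$|Z(f)|\le\epsilon\|f\|\log^Cn+\tfrac\lambda2V(f)\quad\text{for all }f\in\mathcal D.\tag{2}$$
Put $R(f)=Z(f)-\langle h_1^2e,f\rangle$. The optimality conditions of the lasso are
$$|R(\phi)|\le\lambda\quad(\phi\in\Phi_n),\qquad R(Q+e)=\lambda V(Q+e).\tag{3}$$

**Lemma 2.** *(a) $\|e\|\preceq\epsilon$ and $V(e)\preceq M$.*

*(b) The number $s$ of nonzero coefficients of $Q+e$ satisfies $Es\preceq N$.*

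*(c) There is $\zeta\preceq n^{-2}$ such that, for all $\rho\in\mathcal D$,*
$$\mathcal B(\rho):=\mathcal M(e+\rho)-\mathcal M(e)-\tfrac12\|h_1\rho\|^2\ge-\zeta V(Q+e+\rho).$$

*(d) For two signals and the same noise, $E\|e^Q-e^{Q'}\|^2\le C\lambda V(Q-Q')+n^{-3/2}$.*

**Proof.** (a) Rounding the knot-points of $Q$ down to the grid changes $Q$ by $O(n^{-2})$ uniformly and does not increase $V$. Using this competitor and (2),
$$\tfrac12\|h_1e\|^2-\epsilon\|e\|\log^Cn+\tfrac\lambda2V(e)\le C\lambda\preceq\epsilon^2.$$
This proves (a). The same comparison, with (2) replaced by the $L^2$ operator norm of $Z$ on $\operatorname{span}(\Phi_n\cup\{Q\})$, bounds all moments of $\|e\|$ and $V(e)$ by powers of $n$.

(b) This is the degrees of freedom calculation of Zou et al. (2007). Let $H$ be the Gram matrix of $\Phi_n$ with weight $h_1^2$. The vector $(Z(\phi))_{\phi\in\Phi_n}$ has covariance $\Sigma\ge H/(Cn)$. The coefficient vector is a Lipschitz, piecewise affine function of it. Almost everywhere its Jacobian is $H_{AA}^{-1}$ on the active set $A$ and zero elsewhere. Gaussian integration by parts gives
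$$EZ(e)=EZ(Q+e)=E\operatorname{tr}(\Sigma_{AA}H_{AA}^{-1})\ge Es/(Cn).$$
By (2) and (a), the left side is $\preceq\epsilon^2=N/n$.

(c) Rounding the knot-points of $\phi\in\Phi$ changes $R(\phi)$ by at most some $\zeta\preceq n^{-2}$, uniformly in $\phi$, by (a) and Dudley's bound. Hence $|R(f)|\le(\lambda+\zeta)V(f)$ on $\mathcal D$. By (3), $\mathcal B(\rho)=\lambda V(Q+e+\rho)-R(Q+e+\rho)$.

(d) Apply (c) to each minimizer with the other error as competitor. Add the two inequalities and use $|\mathcal M^Q-\mathcal M^{Q'}|\le\lambda V(Q-Q')$. ∎

The following approximation is proved in Appendix B.

**Proposition 1.** *The sample and $\mathbb W$ can be coupled so that $V(Q_n)\preceq1$ and*
$$\|Q_n-Q_0-e^{Q_0}\|_\infty\preceq n^{-1/300}r_n.$$

## 4 Deformation of the knot-points: the law of the error varies slowly with the point of evaluation

Fix a coordinate $i$ satisfying A2($i$), and fix $\delta\in(0,1/2)$. Choose a smooth function $\chi$, compactly supported in $(0,1)$, that equals $1$ on $[\delta,1-\delta]$. Let $\Gamma_\tau$ be the flow of $\dot t=\chi(t)$, acting on coordinate $i$. Within $[\delta,1-\delta]$ it is translation by $\tau$.

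### 4.1 Moving the knot-points

Let $T_\tau$ be the linear map that replaces each factor $\phi_u(x_i)$ by $\phi_{\Gamma_\tau u}(x_i)$ and leaves the other factors unchanged. It permutes $\Phi$, so $V(T_\tau f)=V(f)$. Put $S_\tau f=(T_\tau f)\circ\Gamma_\tau$.

**Lemma 3.** *For $|\tau|\le1$, the maps $S_\tau$ extend to bounded operators on $L^2$ that depend smoothly on $\tau$ in operator norm. Moreover,*
$$V(T_\tau Q_0+T_{-\tau}Q_0-2Q_0)\le C\tau^2.\tag{4}$$

**Proof.** It suffices to work in the variable $t=x_i$. Put $K_\tau(t,u)=(\Gamma_\tau t-\Gamma_\tau u)^k/k!$. By definition,
$$S_\tau f(t)=\sum_{j\le k}f^{(j)}(0)\frac{(\Gamma_\tau t)^j}{j!}+\int_{(0,t]}K_\tau(t,u)\,df^{(k)}(u).$$
Integrate by parts $k+1$ times. Since $\Gamma_\tau$ is the identity near zero, the boundary terms at zero cancel the sum. At $u=t$ only the $k$-th derivative of $K_\tau$ survives. Hence
$$S_\tau f(t)=\Gamma_\tau'(t)^kf(t)+(-1)^{k+1}\int_0^t\partial_u^{k+1}K_\tau(t,u)f(u)\,du.$$
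The multiplier and the kernel are smooth in all their arguments, which proves the first claim.

Up to a function affine in $x_i$, which $T_\tau$ fixes, $Q_0$ is the double integral in $x_i$ of $\partial_i^2Q_0\in D^{(k)}$. The double integral of a univariate factor takes one of two forms. Either it is a monomial of degree at most $k$, which $T_\tau$ fixes, or it is $\int\phi_u\,q(u)\,du$ with $q=1$ or $q(u)=(u-v)_+$.

In the second case $T_\tau$ replaces $q$ by $q_\tau=(q\circ\Gamma_{-\tau})\Gamma_{-\tau}'$. The function $q_\tau+q_{-\tau}-2q$ is $O(|\tau|)$ on an interval of length $O(|\tau|)$ around $v$, and $O(\tau^2)$ elsewhere. So its $L^1$ norm is $O(\tau^2)$, uniformly in $v$. Integrating over the representation of $\partial_i^2Q_0$ gives (4). ∎

### 4.2 The deformation inequality

The operator $U_\tau g=(\Gamma_\tau')^{1/2}\,g\circ\Gamma_\tau$ is unitary. So $\mathbb W_\tau=\mathbb W\circ U_\tau$ is again a white noise.

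**Proposition 2.** *For the signal $Q=Q_0$ or $Q=0$, and for $0<\tau\le1$,*
$$E\big\|e(\mathbb W_\tau)\circ\Gamma_\tau-e(\mathbb W_{-\tau})\circ\Gamma_{-\tau}\big\|^2\preceq(\tau^2+n^{-1})\epsilon^2.$$

**Proof.** Define $A_\tau f=U_\tau(h_1T_\tau f)=(\Gamma_\tau')^{1/2}(h_1\circ\Gamma_\tau)S_\tau f$, and define $B_\tau$ in the same way with $h_2$. By Lemma 3 and A2($i$),
$$A_{\pm\tau}^*A_{\pm\tau}=h_1^2\pm\tau G+\tau^2G_\pm,\qquad B_{\pm\tau}=h_2\pm\tau\dot B+\tau^2\ddot B_\pm.$$
The operators on the right are deterministic and uniformly bounded, and $G$ is symmetric.

**Three problems with the same expected minimum.** The criterion with noise $\mathbb W_\tau$, evaluated at $T_\tau f$, equals
$$\mathcal M_\tau(f)=\tfrac12\|A_\tau f\|^2-n^{-1/2}\mathbb W(B_\tau f)+\lambda V(T_{-\tau}Q+f).$$
Put $f_\pm=T_{\mp\tau}e(\mathbb W_{\pm\tau})$. All three noises have the same law, so
$$E\mathcal M_\tau(f_+)=E\mathcal M_{-\tau}(f_-)=E\mathcal M(e).\tag{5}$$
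By Lemmas 2 and 3, $\|f_\pm\|\preceq\epsilon$ and $V(f_\pm)\preceq M$.

**Using the midpoint as a competitor.** Let $\bar f=(f_++f_-)/2$ and $g=(f_+-f_-)/2$. Convexity of $V$ and (4) give
$$\tfrac12V(T_{-\tau}Q+f_+)+\tfrac12V(T_\tau Q+f_-)\ge V(Q+\bar f)-C\tau^2.$$
Expanding the other two terms of the criterion, we obtain
$$\tfrac12\mathcal M_\tau(f_+)+\tfrac12\mathcal M_{-\tau}(f_-)\ge\mathcal M(\bar f)+\tfrac12\|h_1g\|^2+\tau\langle\bar f,Gg\rangle-\tau n^{-1/2}\mathbb W(\dot Bg)-\tau^2\xi,\tag{6}$$
where
$$\xi=C\lambda+\sum_\pm\big(C\|f_\pm\|^2+n^{-1/2}|\mathbb W(\ddot B_\pm f_\pm)|\big).$$
Lemma 1(c) with $J=N$ gives $\xi\preceq\epsilon^2$. By Lemma 2(c), $E\mathcal M(e)-E\mathcal M(\bar f)\preceq Mn^{-2}\le\epsilon^2/n$. Taking expectations in (6) and using (5),
$$E\|g\|^2\preceq\tau\epsilon(E\|g\|^2)^{1/2}+\tau n^{-1/2}E|\mathbb W(\dot Bg)|+(\tau^2+n^{-1})\epsilon^2.\tag{7}$$

**Using sparsity for the remaining noise term.** Let $s_\pm$ be the numbers of nonzero coefficients in the two fits. Then $g$ is a linear combination of at most $s_++s_-+2$ members of the deterministic list $T_{\pm\tau}(\Phi_n\cup\{Q\})$, which has polynomial size.

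On the span of $l$ given members, the supremum of $\mathbb W(\dot Bf)^2/\|\dot Bf\|^2$ is chi-squared with at most $l$ degrees of freedom. A union bound over the at most $n^{Cl}$ choices, and over $l$, gives
$$|\mathbb W(\dot Bg)|\le\Theta\,(s_++s_-+2)^{1/2}\|g\|,\qquad\Theta\preceq1.$$
Lemma 2(b) and the Cauchy–Schwarz inequality now give $n^{-1/2}E|\mathbb W(\dot Bg)|\preceq\epsilon(E\|g\|^2)^{1/2}$. So (7) yields $E\|g\|^2\preceq(\tau^2+n^{-1})\epsilon^2$.

Finally, the difference in the statement is $S_\tau f_+-S_{-\tau}f_-$. Its norm is at most $2\|g\|+C\tau(\|f_+\|+\|f_-\|)$. ∎

### 4.3 From integrated increments to pointwise bounds

We use the following elementary form of the Sobolev embedding.

**Lemma 4.** *Let $K\subset\mathbb R^q$, $q\in\{1,2\}$, be a cube of side $l\in[n^{-1/2},1]$. Let $u$ be $L$-Lipschitz on $K$, with mean $u_K$. Suppose that for every coordinate vector $\mathbf e_i$ and every $t>0$,*
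$$\int_{K\cap(K-t\mathbf e_i)}|u(x+t\mathbf e_i)-u(x)|^2dx\le\kappa^2(t^2+n^{-1}).$$
*Then $\sup_K|u-u_K|\le C\kappa\,l^{1-q/2}\log n+CLn^{-1/2}$.*

**Proof.** Let $K'$ be a subcube of side $l'\ge n^{-1/2}$. The variance of $u$ on $K'$ is at most the sum of its averaged one-coordinate variances. So the hypothesis gives $\int_{K'}(u-u_{K'})^2\le C\kappa^2l'^2$. Hence the means on $K'$ and on any of its dyadic children differ by at most $C\kappa\,l'^{\,1-q/2}$.

Sum this bound along the dyadic cubes containing a given point, until the side falls below $n^{-1/2}$. On the last cube use the Lipschitz bound. ∎

## 5 Rate of convergence of the HAL-MLE at given values of the covariates

### 5.1 Proof of the rate

Let $S\subset\{1,\dots,d\}$ have one or two elements, each satisfying A2. With $e=e^{Q_0}$, define on $K=[\delta,1-\delta]^S$
$$u(x_S)=\Big(E\int e(x_S,x_{-S})^2\,dx_{-S}\Big)^{1/2}.$$
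By Lemma 2(a), $u_K\preceq\epsilon$ and $u$ has Lipschitz constant $\preceq M$.

The function $u$ depends only on the law of $e$. We may therefore compute it from $\mathbb W_\tau$ at one point and from $\mathbb W_{-\tau}$ at another. By the triangle inequality,
$$|u(\Gamma_\tau x_S)-u(\Gamma_{-\tau}x_S)|^2\le E\int\big|e(\mathbb W_\tau)(\Gamma_\tau x)-e(\mathbb W_{-\tau})(\Gamma_{-\tau}x)\big|^2dx_{-S}.$$
Integrate over $x_S$ and take $\tau=t/2$. Proposition 2, applied to each $i\in S$, verifies the hypothesis of Lemma 4 with $\kappa\preceq\epsilon$. Thus $\sup_Ku\preceq\epsilon$.

Proposition 1 transfers this bound to $Q_n-Q_0$. The exceptional event is negligible in expectation, because comparison with $Q=0$ always gives $V(Q_n)\le C/\lambda$.

Suppose now that $m\le2$. The ANOVA decomposition of any $f\in\mathcal D$ then has no terms of order above two. So $f(x)$ is a fixed linear combination of the averages $\int f(x_S,x_{-S})\,dx_{-S}$ with $|S|\le2$. For $f=Q_n-Q_0$, each average is controlled by the bound just proved, or by the integrated bound when $S$ is empty.

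### 5.2 Pointwise rate theorem

We have proved the following.

**Theorem 1.** *Assume A1, and let $\delta\in(0,1/2)$. For some $C$ and all large $n$, the following hold.*

*(a) For any interaction order $m$, if $|S|\le2$ and A2($i$) holds for $i\in S$, then*
$$\sup_{x_S\in[\delta,1-\delta]^S}E\int(Q_n-Q_0)^2(x_S,x_{-S})\,dx_{-S}\le r_n^2\log^Cn.$$

*(b) If $m\le2$ and A2($i$) holds for every $i$, then in every dimension $d$,*
$$\sup_{x\in[\delta,1-\delta]^d}E\big(Q_n(x)-Q_0(x)\big)^2\le r_n^2\log^Cn.$$

*Both bounds are uniform over distributions that satisfy the assumptions with common bounds.*

**Optimality.** For $m=2$, the power of $n$ in (b) is minimax. Take a uniform design and binary outcomes. Perturb a constant regression function by a smooth bump of height $h^{2k+2}$ on a square of side $h$ in two coordinates. The bump and its derivatives in A2 have bounded norm $V$. Its squared $L^2$ norm is of order $h^{4k+6}$. With $h=n^{-1/(4k+6)}$, Le Cam's two-point bound gives the rate $r_n$.

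**Data adaptive penalties.** The theorem also covers any rule, including cross-validation, that selects $\lambda$ from a deterministic list of $\log^Cn$ values satisfying A1. The squared error of the selected fit is at most the sum over the list.

## 6 Exact confidence intervals for the dose-response curve at every interior dose

### 6.1 Defining the plug-in estimator and its bootstrap

In this section the loss is least squares and $m$ is arbitrary. Write $X=(A,W)$, where the dose $A$ is the first coordinate, and assume A2(1). The dose-response curve is $\Psi_0(a)=E\,Q_0(a,W)$. Kennedy et al. (2017) give its causal interpretation and a kernel estimator.

Fix finitely many distinct doses $a_j\in(0,1)$ and weights $v_j$ with $v_1=1$. The target and its plug-in estimator are
$$\psi_0=\sum_jv_j\Psi_0(a_j),\qquad\psi_n=\sum_jv_j\,\frac1n\sum_{l=1}^nQ_n(a_j,W_l).$$
This covers the value at one dose as well as contrasts between doses.

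Let $\xi_1,\dots,\xi_n$ be independent standard normal variables. Let $Q_n^\#$ be the HAL fit, with the same penalty and candidate basis functions, to the pairs
$$\big(X_l,\ \xi_l\,(Y_l-Q_n(X_l))\big),\qquad l=1,\dots,n.$$
This is the wild bootstrap of Wu (1986) with the fitted signal left out. Let $\psi_n^\#$ be the plug-in estimator computed from $Q_n^\#$. Let $q_n$ be the $(1-\alpha)$-quantile of $|\psi_n^\#|$ given the data.

### 6.2 Proof of bootstrap consistency

Choose $\delta$ so that all $a_j\in[2\delta,1-2\delta]$. For $|t|\le\delta$ put
$$\ell_t(f)=\sum_jv_j\int f(a_j+t,w)\,dP_{0,W}(w).$$
Then $\int_{-\delta}^\delta\ell_t(f)^2dt\le C\|f\|^2$. Let $e^0$ be the Gaussian fit with signal zero, and put
$$F=\ell_0(e^0),\qquad b=\epsilon/\log^2n.$$

**Undersmoothing removes the signal at the given doses.** Take $c>0$, and let
$$u(a)=\Big(E\int(e^{Q_0}-e^0)^2(a,w)\,dw\Big)^{1/2}.$$
Lemma 2(d) gives $\int u^2\le C\lambda=C\epsilon^2/M$. Proposition 2 uses the same noises for both signals. So $u$ satisfies Lemma 4 with $q=1$, $\kappa\preceq\epsilon$ and $L\preceq M$.

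Apply that lemma on an interval of length $M^{-1/2}$ around $a_j$. Both the mean and the oscillation of $u$ there are $\preceq\epsilon M^{-1/4}$. The hidden power of $\log n$ does not depend on $c$. Hence there is $c_0=c_0(d,k)$ such that, for $c\ge c_0$,
$$\ell_0(e^{Q_0})=F+o_P(b).\tag{8}$$

**Anti-concentration at a random nearby dose.** Put $l=N^{-1}\log^2n$ and $\gamma=(nl)^{-1/2}=b\log n$. Let $\theta(x)=\gamma\,\omega((x_1-a_1)/l)$, where $\omega$ is smooth, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. For large $n$,
$$\|\theta\|\le Cn^{-1/2},\qquad\lambda V(\theta)\le\frac C{n\log^3n},\qquad\ell_t(\theta)=\gamma\quad(|t|\le l).$$

For $z\in[0,1]$, shift $\mathbb W$ by the function $zn^{1/2}h_1^2\theta/h_2$, which has bounded norm. This adds $z\langle h_1^2\theta,\cdot\rangle$ to $Z$. Completing the square shows that it turns $e^0$ into $z\theta+e^{z\theta}$.

Let $t$ be uniform on $[-l,l]$ and independent of $\mathbb W$. By Lemma 2(d),
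$$E\,\ell_t(e^{z\theta}-e^0)^2\le\frac{C}{nl\log^3n}=\frac{Cb^2}{\log n}.$$
The Cameron–Martin formula and the Cauchy–Schwarz inequality give, for every $y$,
$$\begin{aligned}P(|\ell_t(e^0)-y|\le2b)^2&\le CP(|z\gamma+\ell_t(e^{z\theta})-y|\le2b)\\&\le CP(|z\gamma+\ell_t(e^0)-y|\le3b)+C/\log n.\end{aligned}$$
The integral of the last probability over $z\in[0,1]$ is at most $6b/\gamma=6/\log n$. Therefore
$$\sup_yP(|\ell_t(e^0)-y|\le2b)\le C(\log n)^{-1/2}.\tag{9}$$

**Anti-concentration at the given dose.** Let $\varphi$ be $b^{-1}$-Lipschitz and lie between the indicators of $[y-b,y+b]$ and $[y-2b,y+2b]$. By Proposition 2, the function $t\mapsto E\varphi(\ell_t(e^0))$ satisfies Lemma 4 on $[-l,l]$ with $\kappa\preceq\epsilon/b$ and $L\preceq M/b$.

Its oscillation is therefore $\preceq l^{1/2}+MN^{-1/2}$, which tends to zero as a power of $n$. Its mean is bounded by (9). Evaluating at $t=0$ gives
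$$\sup_yP(|F-y|\le b)\to0.\tag{10}$$

**Returning to the sample.** Hoeffding's inequality on $\Phi_n$, followed by rounding, gives $|(P_n-P_0)f(a_j,W)|\preceq n^{-1/2}V(f)$ for all $f\in\mathcal D$. Together with Proposition 1 and (8), this yields
$$\psi_n-\psi_0=F+o_P(b).$$

Appendix B also proves Proposition 1 for $Q_n^\#$, with signal zero and a white noise independent of the data. Hence $\psi_n^\#=F^\#+o_P(b)$, where $F^\#$ has the law of $F$ and is independent of the data.

By (10), remainders of size $o_P(b)$ change these distribution functions by $o(1)$ uniformly. By (10) again, the largest atom of $|F|$ tends to zero, so the bootstrap quantile gives the correct limiting coverage. Finally, Section 5.1 with signal zero gives $EF^2\preceq\epsilon^2$, which bounds $q_n$.

### 6.3 Confidence interval theorem

**Theorem 2.** *Consider least squares HAL with any $d$, $m$ and $k\ge1$. Assume A1 with $c\ge c_0(d,k)$, and assume A2(1). Then*
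$$\sup_y\big|P(\psi_n-\psi_0\le y)-P(\psi_n^\#\le y\mid\text{data})\big|\to0\quad\text{in probability}.$$
*For every $\alpha\in(0,1)$,*
$$P(\psi_n-q_n\le\psi_0\le\psi_n+q_n)\to1-\alpha,\qquad q_n=O_P(r_n\log^Cn).$$

The interval is centered at the lasso plug-in itself. It needs no refitting, sample splitting or estimate of the treatment density. In the confounders $W$, nothing is assumed beyond A1.

## 7 Failure of the rate with respect to the supremum norm

The next result shows that the uniform rate $r_n$ stated in van der Laan (2023) does not hold for the estimators of Section 2. The reason is that knot-points near the face $x_1=0$ can move at almost no cost in the penalty, so the fit follows the noise there.

**Theorem 3.** *Assume A1 and A2(1), and suppose that $G_0=\partial_1^kQ_0(0,\cdot)$ is not identically zero. Put $t_n=n^{-1/(2k+1)}$. For every $\gamma>0$,*
$$P\Big(\sup_{x:\,x_1\le t_n\log n}|Q_n(x)-Q_0(x)|\le n^{-k/(2k+1)-\gamma}\Big)\to0.$$

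For example, with $k=1$ and $m=2$, the rate is $n^{-2/5}$ at each interior point but no better than $n^{-1/3-o(1)}$ uniformly.

**Proof.** We may take $\gamma$ small. By Proposition 1, it suffices to bound the probability of the event $\mathcal E$ that $|e^{Q_0}|\le\vartheta:=2t_n^kn^{-\gamma}$ on the slab. Put $h=t_nn^{-\gamma/(2k)}$.

**On $\mathcal E$ the fit has knot-points near the face.** Average $\partial_1^k(Q_0+e)$ over $x_1$ against a smooth probability density scaled to $(0,h)$. The result is
$$G=\sum_l\beta_lw_lg_l,\qquad0\le w_l\le1.$$
The sum runs over the terms $\beta_l\phi_{u_l}(x_1)g_l(x_{-1})$ of the fit that have $u_l<h$. Thus $V(G)\le\sum_l|\beta_l|\preceq1$.

By A2(1), $\partial_1^kQ_0$ is Lipschitz in $x_1$. Integrating the contribution of $e$ by parts gives, on $\mathcal E$,
$$\|G-G_0\|_\infty\le C(h+\vartheta h^{-k})\le Cn^{-\gamma/2}.$$

**Moving these knot-points cannot improve the fit.** Fix $z\ge1$, and let $B$ be the grid point nearest to $zt_n$. By (3), $\beta_lR(\phi_{u_l}g_l)=\lambda|\beta_l|\ge\beta_lR(\phi_Bg_l)$.

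Write $\phi_u(t)=(t-u)^k/k!+(-1)^{k+1}\check\phi_u(t)$, where $\check\phi_u(t)=(u-t)_+^k/k!$. The polynomial parts of $\phi_B$ and $\phi_{u_l}$ differ by $O(B)$ in the norm $V$. Multiplying by $w_l$ and summing gives
$$(-1)^{k+1}R(\check\phi_BG)\le\sum_l|\beta_l|\big(C\lambda B+|R(\check\phi_{u_l}g_l)|\big).\tag{11}$$
On $\mathcal E$ we have the following bounds.

- $\lambda B\preceq n^{-1+1/(2k+3)-1/(2k+1)}$.
- $|R(\check\phi_{u_l}g_l)|\preceq n^{-1/2}h^{k+1/2}+\vartheta h^{k+1}$, by a union bound over the grid.
- $|R(\check\phi_BG)-Z(\check\phi_BG)|\le C\vartheta B^{k+1}$.
- $|Z(\check\phi_B(G-G_0))|\preceq n^{-1-\gamma/4}$. This is Lemma 1(c) with $J=n^{\gamma/2}$ and the operator $f\mapsto h_2\check\phi_B\|\check\phi_B\|^{-1}\int f\,dx_1$.

Each bound is smaller than $1/n$ by a power of $n$. So on $\mathcal E$, outside a negligible event, (11) implies
$$(-1)^{k+1}nZ(\check\phi_BG_0)\le o(1).$$

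Apply this with $z=K,K^2,\dots,K^q$. The $q$ left sides are centered and jointly Gaussian. Their variances are bounded below and their correlations are $O(K^{-1/2})$. Letting $n\to\infty$ and then $K\to\infty$ gives $\limsup P(\mathcal E)\le2^{-q}$. Since $q$ is arbitrary, the theorem follows. ∎

## 8 Summary and concluding remarks

**What has been shown.** Under smoothness conditions on $P_0$, the pairwise HAL-MLE attains the dimension-free rate at every interior point. With arbitrary interactions, its undersmoothed plug-in supports exact inference at every interior dose. The corresponding uniform rate over the cube is false. None of these results assumes anything about the selected working model.

**What has not been shown.** We do not prove asymptotic normality, and Theorem 2 does not need it. The rate at a fully specified point with three-way or higher interactions remains open, because the estimate in Lemma 4 loses a power of $n$ when $q\ge3$. We also leave open the case $k=0$, the exact uniform rate on interior sets, and a practical choice of the amount of undersmoothing. Theorem 3 does not address HAL restricted to a much coarser initial set of knot-points.

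## References

- Benkeser, D. and van der Laan, M. J. (2016). The highly adaptive lasso estimator. *Proc. IEEE Conference on Data Science and Advanced Analytics*.
- Bibaut, A. and van der Laan, M. J. (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.
- Dembin, B., Elboim, D., Hadas, D. and Peled, R. (2024). Minimal surfaces in random environment. arXiv:2401.06768.
- Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.
- Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.
- Hou, Y., Zhao, Z., Li, Y. and van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: Univariate). arXiv:2602.16259.
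- Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *J. R. Stat. Soc. B* 79.
- Ki, D., Fang, B. and Guntuboyina, A. (2024). MARS via LASSO. *Ann. Statist.* 52.
- *Limit distribution theory for univariate total variation denoising*. arXiv:2612.47023.
- Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.
- Mermin, N. D. and Wagner, H. (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.* 17.
- Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79.
- Rodriguez, V., Diaz-Ordaz, K., Lehmann, B. and van der Laan, M. J. (2026). Targeted highly adaptive lasso minimum loss estimation of target functions. arXiv:2607.03824.
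- Shi, J., Zhang, W., Hubbard, A. E. and van der Laan, M. J. (2024). HAL-based plug-in estimation with pointwise asymptotic normality of the causal dose-response curve. arXiv:2406.05607.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Laan, M. J. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *Int. J. Biostat.* 13.
- van der Laan, M. (2023). Higher order spline highly adaptive lasso estimators of functional parameters: pointwise asymptotic normality and uniform convergence rates. arXiv preprint.
- Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* 14.
- Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
- Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* 35.

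## Notation Index

| Symbol | Meaning |
|---|---|
| $k,\ m$ | spline order and interaction order |
| $V$ | $k$-th order sectional variation norm |
| $\Phi,\ \Phi_n$ | basis functions, and those with knot-points on the fine grid |
| $N,\ \epsilon,\ M$ | scales of the number of selected terms, of the $L^2$ error, and of its norm $V$ |
| $\preceq$ | inequality up to a power of $\log n$, with high probability |
| $e^Q$ | error of the Gaussian lasso with signal $Q$ |
| $\Gamma_\tau,\ T_\tau$ | the flow in one coordinate, and its action on knot-points |

## Appendix A. Gaussian coupling of the scores

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $H_1,\dots,H_n$ be i.i.d. positive semidefinite matrices of order at most $n$, with $\|H_l\|\le L$ and $EH_l\le I$. Then with high probability
$$\Big\|\frac1n\sum_lH_l-EH_1\Big\|\le C\Big(\sqrt{\frac{L\log n}n}+\frac{L\log n}n\Big).\tag{12}$$

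The next lemma adapts the martingale embedding method of Eldan et al. (2020) to give a bound in each direction.

**Lemma 5.** *Let $U_1,\dots,U_n$ be i.i.d. centered vectors in $\mathbb R^q$, with $q\le n$ and $|U_l|\le\beta$. They can be coupled with $G\sim N(0,\operatorname{Cov}U_1)$ so that, for each fixed unit vector $v$,*
$$\Big|v^\top\Big(n^{-1/2}\sum_lU_l-G\Big)\Big|\preceq\beta n^{-1/2}.$$
*The probability bound is uniform in $v$.*

**Proof.** We may assume finite support. Indeed, conditioning on a fine finite partition changes $U_l$ by at most $\beta/n$, and an independent Gaussian vector restores the lost covariance.

A centered law with finite support is a mixture of centered laws on affinely independent sets. Choose a component, and start Brownian motion at zero inside its simplex. Whenever the motion reaches a face, continue it inside that face, until it reaches a vertex. Barycentric coordinates are martingales, so the endpoint has the required law.

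Thus $U_l=\int\Xi_{l,t}\,dB_{l,t}$, where the $\Xi_{l,t}$ are orthogonal projections. From any state the expected remaining time is at most $\beta^2$. So the running time exceeds $2j\beta^2$ with probability at most $2^{-j}$.

Put $\bar A_t=n^{-1}\sum_l\Xi_{l,t}$ and $A_t=E\bar A_t$. On an enlarged space, $n^{-1/2}\sum_lU_l=\int\bar A_t^{1/2}dB_t$ for a Brownian motion $B$. Set $G=\int A_t^{1/2}dB_t$.

Fix $t$, and put $\theta=C\log n/n$ with $C$ large. By (12) at dyadic values of $s$, and monotonicity in $s$, with high probability
$$\|(A_t+s)^{-1/2}(\bar A_t-A_t)(A_t+s)^{-1/2}\|\le\tfrac12\sqrt{\theta/s}\qquad(\theta\le s\le1).$$
So the norm of $(A_t+s)^{-1}-(\bar A_t+s)^{-1}$ is at most $\sqrt\theta\,s^{-3/2}$ on $[\theta,1]$. It is at most $1/s$ for $s<\theta$, and at most $\sqrt\theta\,s^{-2}$ for $s>1$. The identity
$$\bar A_t^{1/2}-A_t^{1/2}=\frac1\pi\int_0^\infty\sqrt s\,\big[(A_t+s)^{-1}-(\bar A_t+s)^{-1}\big]ds$$
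then gives $\|\bar A_t^{1/2}-A_t^{1/2}\|\preceq n^{-1/2}$. This norm never exceeds $1$.

Let $T=C\beta^2\log n$. By Fubini's theorem and Markov's inequality, with high probability the last bound fails only on a subset of $[0,T]$ of measure at most $T/n$. Also, with high probability $\bar A_t=0$ after time $T$, while $\int_T^\infty\|A_t\|dt\le\beta^2/n$. Hence the martingale in the statement has quadratic variation $\preceq\beta^2/n$. The exponential martingale inequality finishes the proof. ∎

## Appendix B. Proof of Proposition 1

Put $J=n^{0.48}$, $\eta=n^{-0.605}$, $\Pi=\Pi_J$, $f^\perp=f-\Pi f$ and $e=e^{Q_0}$. Since $k\ge1$, Lemmas 1 and 2 and (1) give
$$V(e)\preceq1,\qquad\|e\|\preceq n^{-0.4},\qquad\|e\|_\infty\preceq n^{-4/15},$$
and, for all $f\in\mathcal D$,
$$\|f^\perp\|+\|f^\perp\|_n\preceq n^{-0.72}V(f),\qquad(P_n+P_0)|f^\perp|\preceq n^{-0.96}V(f).$$

For a fixed bounded weight $w\ge0$, Lemma 1(a) and (12) give, for all $g,g'$ in the range of $\Pi$,
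$$|(P_n-P_0)wgg'|\preceq n^{-0.26}\|g\|\|g'\|.\tag{13}$$
In particular, with high probability, for all $f\in\mathcal D$,
$$\|f\|\le C\|f\|_n+\eta V(f),\qquad\|f\|_n\le C\|f\|+\eta V(f).\tag{14}$$

**Comparing the noise terms.** Let $Z_n(f)=P_n[(Y-\Lambda'(Q_0))f]$. Apply Lemma 5 to the scores of an orthonormal basis of the range of $\Pi$, for which $\beta\preceq J^{1/2}$. Extend the resulting Gaussian vector to a white noise $\mathbb W$. Then $|(Z_n-Z)(g)|\preceq n^{-0.76}\|g\|$ for each fixed $g$ in that range.

Let $I=n^{0.304}$. Use this bound for an orthonormal basis adapted to $\Pi_I$, and for the functions $(\Pi-\Pi_I)\phi$ with $\phi\in\Phi_n$. The error from rounding knot-points is negligible. We obtain
$$|(Z_n-Z)(\Pi f)|\preceq n^{-0.76}\big(I^{1/2}\|f\|+I^{-3/2}V(f)\big).$$
Lemma 1(c), and Hoeffding's inequality given the covariates, give $|Z(f^\perp)|+|Z_n(f^\perp)|\preceq n^{-1.22}V(f)$. Altogether, for all $f\in\mathcal D$,
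$$|Z_n(f)-Z(f)|\preceq\eta\|f\|+\eta^2V(f).\tag{15}$$

**Comparing the remaining parts of the gradients.** We claim that, for all $f\in\mathcal D$,
$$\big|P_n[(\Lambda'(Q_0+e)-\Lambda'(Q_0))f]-\langle h_1^2e,f\rangle\big|\preceq\eta\|f\|+\eta^2V(f).\tag{16}$$
The Taylor remainder is at most $\|e\|_\infty\|e\|_n\|f\|_n\preceq n^{-2/3}\|f\|_n$, and (14) applies to it. What remains is $(P_n-P_0)\Lambda''(Q_0)ef$.

Split $ef=\Pi e\,\Pi f+e^\perp\Pi f+ef^\perp$. By the bounds above, the three terms contribute $\preceq n^{-0.66}\|f\|$, $\preceq n^{-0.72}\|f\|$ and $\preceq n^{-0.96-4/15}V(f)$. This proves (16).

**The Gaussian fit is nearly feasible.** Put $\mathcal M_n(f)=P_nL(Q_0+f)+\lambda V(Q_0+f)$. We claim that with high probability
$$\mathcal M_n(Q_n-Q_0)\le\mathcal M_n(e)+\eta^2.\tag{17}$$
This is immediate when the minimum is taken over $\mathcal D$. Consider $m\le2$ with knot-points at the observations, and put $l=n^{-1/2}\log n$. With high probability, every square of side $l$ in each pair of coordinates contains an observation.

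Let $\phi\in\Phi_n$ have two spline factors, with knot-point $u\in[0,1]^2$. Each of the four closed quadrants at $u$ contains an available knot-point within distance $l$ in each coordinate. Near the boundary we use coordinates equal to $0$, which are available, or equal to $1$, which give the zero function. So $u$ is a convex combination of these four points.

Let $\bar\phi$ be the same convex combination of their basis functions. The construction for one spline factor is the same. Then $|\bar\phi-\phi|\le Cl$ on the strips $|x_i-u_i|\le l$, and $|\bar\phi-\phi|\le Cl^2$ elsewhere. The strips have $P_n$-mass $\preceq l$. Hence, uniformly over $\Phi_n$,
$$P_n|\bar\phi-\phi|\preceq n^{-1},\qquad\|\bar\phi-\phi\|_n\preceq n^{-3/4},\qquad|Z_n(\bar\phi-\phi)|\preceq n^{-5/4}.$$
The last bound is Hoeffding's inequality given the covariates.

Replacing each $\phi$ in $Q_0+e$ by $\bar\phi$ gives a feasible function and does not increase $V$. It increases the empirical risk by $\preceq n^{-3/2}+n^{-1-4/15}+n^{-5/4}$. This proves (17).

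**Comparing the minimizers.** Let $\rho=t(Q_n-Q_0-e)$, where $t\in(0,1]$ is the largest value for which $\|\rho\|_\infty\le1$. Convexity and (17) give $\mathcal M_n(e+\rho)\le\mathcal M_n(e)+\eta^2$. Since $\Lambda''$ is bounded below on bounded sets, (15) and (16) imply
$$C^{-1}\|\rho\|_n^2+\mathcal B(\rho)\preceq\eta\|\rho\|+\eta^2(1+V(\rho)).\tag{18}$$

By (2) and Lemma 2(a),
$$\mathcal B(\rho)\ge\tfrac\lambda2V(\rho)-2\lambda V(Q_0+e)-\epsilon\|\rho\|\log^Cn.$$
Since $\eta^2\le n^{-0.2}\lambda$, inserting this in (18) gives $V(\rho)\preceq1+\|\rho\|/r_n$. In particular, $\eta V(\rho)\preceq\eta+n^{-0.1}\|\rho\|$.

Now use (14) and Lemma 2(c) in (18). This gives $\|\rho\|^2\preceq\eta\|\rho\|+\eta^2$, so $\|\rho\|\preceq\eta$ and $V(\rho)\preceq1$. By (1),
$$\|\rho\|_\infty\preceq\eta^{2k/(2k+1)}\le n^{-1/300}r_n,$$
because $0.6\cdot 2k/(2k+1)\ge(k+1)/(2k+3)$ for $k\ge1$. In particular $t=1$, which proves Proposition 1.

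**The bootstrap fit.** Given the data, the bootstrap noise $Z_n^\#(f)=P_n[\xi\,(Y-Q_n)f]$ is Gaussian. On the range of $\Pi$, let $\hat\Sigma/n$ and $\Sigma/n$ be the covariance matrices of $Z_n^\#$ and $Z$.

We have $\|Q_n-Q_0\|_\infty\preceq n^{-4/15}$. So (13), with the weights $1$ and $(Y-Q_0)^2$, gives $\|\hat\Sigma-\Sigma\|\preceq n^{-0.26}$. The eigenvalues of $\Sigma$ are bounded away from zero, so the same bound holds for $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|$.

Generate both noises on this range from one standard normal vector independent of the data, and extend the second to a white noise $\mathbb W^\#$. The proofs of (15) and (17) then apply, with Gaussian tail bounds in place of Hoeffding's inequality. The rest of the argument is unchanged, with signal zero. Hence $V(Q_n^\#)\preceq1$ and $\|Q_n^\#-e^0(\mathbb W^\#)\|_\infty\preceq n^{-1/300}r_n$. ∎
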